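\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcV}{\mathcal{V}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mcY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}

\title{Sharp Bounds on Multi-Class Cross-Entropy Loss\\ in the Presence of Test-time Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The smallest cross-entropy loss that any classifier can achieve against a test-time adversary is a natural benchmark for robust training. For two classes it is the value of a convex program on a conflict graph. For $K$ classes and $n$ examples, the known exact program can have of order $n^K$ constraints, and its truncations have come without an approximation guarantee. We prove that keeping only the conflicts among at most $m$ examples loses a factor of at most $\log K/\log m$, and we construct a classifier that meets this guarantee. More generally, for every class prior of finite entropy, even on infinitely many classes, we determine exactly which optimal losses are compatible with a given truncated value. The pairwise bound can be computed exactly in time almost linear in the size of the conflict graph, and a factor $r$ can be reached in time $n^{O(K^{1/r})}$. This trade-off is essentially the best possible. We show this unconditionally for general neighborhoods accessed through intersection tests, and by a reduction from 3SAT for $\ell_2$ and $\ell_\infty$ adversaries.
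\end{abstract}

\section{Introduction}

When a robustly trained classifier has a large loss, the cause may be the training method, or it may be that no classifier can do better. Classifier-agnostic lower bounds separate these explanations. Such bounds were first developed for the $0-1$ loss \cite{BCM19,PJ20}. Bhagoji, Cullina, Sehwag and Mittal \cite{BCSM21} obtained them for the cross-entropy loss, which is the one minimized in practice. Their main theorem identifies the optimal loss of a discrete two-class problem with the value of a convex program that has one constraint for each pair of confusable examples. They solve it with up to $n$ maximum flow computations and leave the multi-class case open.

Garc\'ia Trillos and Garc\'ia Trillos \cite{GG25} have since given an exact program for $K$ classes. It has a constraint for each group of up to $K$ examples that the adversary can move to a common point, so its size can be exponential in $K$. The usual remedy is to discard all groups with more than $m$ members \cite{Dai23,GJKW24,GG25}. The result is still a lower bound, but it never exceeds $\log m$, while the optimal loss can be $\log K$. A gap between a trained network and the truncated bound may therefore be caused by the bound itself. This leads to the question we study:

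\emph{How closely do low-order conflicts determine the optimal cross-entropy loss, and can any method of comparable cost determine it more closely?}

We answer the first part exactly. Let $L^*$ be the optimal loss and $L_m$ the value of the truncated program. For every discrete distribution and every adversary,
\begin{equation}\label{eq:headline}
L_m\;\le\;L^*\;\le\;\frac{\log K}{\log m}\,L_m .
\end{equation}
The upper bound is achieved by raising the solution of the truncated program to the power $\log_m K$ and normalizing. The case $K=m=2$ is Theorem~1 of \cite{BCSM21}, and the case $m=K$ is the exact multi-class program. For the second part of the question, we prove lower bounds showing that the cost of level $m$ is essentially unavoidable.

\subsection{Summary of Contributions}

\noindent\textbf{Sharp two-sided bounds for any number of classes:}
We prove \eqref{eq:headline} as a special case of a bound $L^*\le\Phi(L_m)$, where $\Phi$ is an explicit function that depends only on $m$ and the class prior (Theorem~\ref{thm:main}). The bound remains finite for infinitely many classes when the prior has finite entropy. Every value in $[L_m,\Phi(L_m)]$ occurs as an optimal loss (Theorem~\ref{thm:sharp}).

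\smallskip
\noindent\textbf{Efficient computation:}
For every $K$, logarithmically many maximum flows solve the pairwise program exactly. This gives $L^*$ within a factor $\log_2K$ in time almost linear in the size of the conflict graph. Any fixed factor $r>1$ is reached in time $n^{O(K^{1/r})}$ (Theorem~\ref{thm:alg}).

\smallskip
\noindent\textbf{Limits on all other methods:}
For general neighborhoods, improving on the guarantee of level $m$ takes $\Omega(n^m)$ intersection tests (Theorem~\ref{thm:query}). For $\ell_2$ and $\ell_\infty$ adversaries, the power $1/r$ in the running time cannot be lowered unless 3SAT formulas of size $n_0$ can be decided in time $2^{n_0^{1-\Omega(1)}}$. Under weaker assumptions, polynomial time cannot give a factor $o(\log K/\log\log K)$ (Theorem~\ref{thm:hard}).

\section{Bounds on Multi-Class Cross-Entropy Loss}

In this section we define the truncated programs, convert their solutions into classifiers, and show that the resulting bounds cannot be improved. Logarithms are natural unless a base is shown.

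\subsection{Problem formulation}

Inputs lie in a measurable space $\mcX$, and labels lie in a countable set $\mcY$ of size $K\in\{2,3,\dots,\infty\}$. The distribution $P$ has finite or countable support $\mcV\subseteq\mcX\times\mcY$, and $p_v=P(\{v\})$. The class prior is $\pi_y=P(\mcX\times\{y\})$, which we take to be positive for all $y$. A soft classifier $h$ is a measurable map from $\mcX$ to probability vectors on $\mcY$.

\smallskip
\noindent\textbf{Test-time adversary:}
The adversary may replace $x$ by any point of a nonempty measurable set $N(x)$. An $\ell_2$ or $\ell_\infty$ adversary is one for which $\mcX=\R^d$ and $N(x)$ is the closed ball of radius $\epsilon$ around $x$ in that norm.

\smallskip
\noindent\textbf{Loss:}
For $v=(x,y)\in\mcV$, put $q_v(h)=\inf_{\tilde x\in N(x)}h(\tilde x)_y$. The robust cross-entropy loss and its optimal value are
\[
L(h)=-\sum_{v\in\mcV}p_v\log q_v(h),\qquad L^*=\inf_h L(h).
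\]

\subsection{Two-sided bounds from a truncated convex program}

\noindent\textbf{Conflicts:}
We call the elements of $\mcV$ vertices. A \emph{conflict} is a finite nonempty set of vertices with distinct labels whose neighborhoods have a common point. Singletons are conflicts. The conflicts of size two are the edges $\mcE$ of the \emph{conflict graph}.

\begin{definition}
Let $m\ge2$ be an integer. A vector $q\in[0,1]^{\mcV}$ is \emph{$m$-feasible} if $\sum_{v\in e}q_v\le1$ for every conflict $e$ with $|e|\le m$. The level-$m$ bound is
\begin{equation}\label{eq:program}
L_m=\min\Big\{-\sum_v p_v\log q_v\;:\;q\text{ is $m$-feasible}\Big\}.
\end{equation}
A vector $a\in[0,1]^{\mcY}$ is \emph{$m$-bounded} if any $m$ or fewer of its coordinates sum to at most $1$.
\end{definition}

The minimum exists because the feasible set is compact in the product topology and the objective is lower semicontinuous. The constant vector $1/m$ shows that $L_m\le\log m$. The minimizer is therefore positive, and it is unique by strict convexity.

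The first lemma is the standard link between classifiers and feasible vectors \cite{BCSM21,Dai23,ZZYH26}, in the form we need.

\begin{lemma}[Feasible vectors and their envelopes]\label{lem:feasible}
\leavevmode
\begin{enumerate}
\item For every classifier $h$, the vector $q(h)$ is $m$-feasible. Hence $L_m\le L^*$.
\item If $q$ is $m$-feasible, then at every $\tilde x\in\mcX$ its \emph{envelope}
\[
a_y(\tilde x)=\sup\{q_{(x,y)}:(x,y)\in\mcV,\ \tilde x\in N(x)\},\qquad\sup\varnothing=0,
\]
is $m$-bounded. Each $a_y$ is measurable.
\item If no conflict has more than $m$ members, then $L^*=L_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\tilde x$ is a common point for a conflict $e$, then $\sum_{v\in e}q_v(h)\le\sum_yh(\tilde x)_y=1$, because the labels in $e$ are distinct. This proves the first claim.

For the second, fix at most $m$ labels with $a_y(\tilde x)>0$. For each of them choose a vertex with that label whose neighborhood contains $\tilde x$. The chosen vertices form a conflict, so their $q$-values sum to at most $1$. Now take the supremum over the choices. Measurability holds because $a_y$ is a countable supremum of measurable functions.

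In the third case the minimizer $q$ is feasible at every level, so $\sum_ya_y\le1$. Let $h=a/\sum_ya_y$ where $a\ne0$, and $h=\pi$ elsewhere. Then $h\ge a$, so $q(h)\ge q$.
\end{proof}

In general the envelope can sum to $K/m$. Dividing by that number would add $\log(K/m)$ to the loss of every example, including those that have no conflicts. Taking a power leaves confident predictions nearly intact, and the next lemma identifies the power that suffices.

\begin{lemma}[Powers of an $m$-bounded vector]\label{lem:power}
Let $a$ be $m$-bounded, let $\alpha\ge1$, and let $c\in[0,1]^{\mcY}$ satisfy $\sum_yc_y\le m^\alpha$. Then $\sum_yc_ya_y^\alpha\le1$.
\end{lemma}

\begin{proof}
It suffices to bound finite partial sums, so assume that $\mcY$ is finite. By adding coordinates with $a_y=c_y=0$, assume also that $|\mcY|\ge m$. Let $s$ be the $m$-th largest coordinate of $a$, and put $\mu_y=(a_y-s)_+$ and $\mu=ms$. Then $\mu+\sum_y\mu_y$ is the sum of the $m$ largest coordinates, so it is at most $1$. Moreover,
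\[
a_y\le\mu_y\cdot1+\mu\cdot\frac1m+(1-\mu_y-\mu)\cdot0,
\]
and the right side is a convex combination of $1$, $1/m$ and $0$. Since $u\mapsto u^\alpha$ is increasing and convex, $a_y^\alpha\le\mu_y+\mu m^{-\alpha}$. Therefore
\[
\sum_yc_ya_y^\alpha\le\sum_y\mu_y+\mu\,m^{-\alpha}\sum_yc_y\le\sum_y\mu_y+\mu\le1.\qedhere
\]
\end{proof}

The weights $c_y$ allow us to discount rare classes in exchange for a smaller power. For $\tau>0$ define
\[
k(\tau)=\sum_y\min\Big\{1,\frac{\pi_y}{\tau}\Big\},\qquad
\omega(\tau)=\sum_{y:\,\pi_y<\tau}\pi_y\log\frac{\tau}{\pi_y}.
\]
The function $k$ is an effective number of classes. It is continuous and nonincreasing, satisfies $k(\tau)\le1/\tau$, and tends to $K$ as $\tau\downarrow0$. For finite $K$ it equals $K$ when $\tau\le\min_y\pi_y$. Thus for $2\le m\le K$ there is a largest $\tau_0$ with $k(\tau_0)=m$, and $\tau_0\le 1/m$. We set
\[
\Phi(\ell)=\inf_{0<\tau\le\tau_0}\big\{\ell\log_mk(\tau)+\omega(\tau)\big\}.
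\]

\begin{theorem}[Two-sided bound on cross-entropy loss]\label{thm:main}
Let $m$ be an integer with $2\le m\le K$, and let $a$ be the envelope of the minimizer of \eqref{eq:program}. For $0<\tau\le\tau_0$, put $\alpha=\log_mk(\tau)$ and define the classifier
\[
h_\tau(\tilde x)_y\;\propto\;\min\{1,\pi_y/\tau\}\;a_y(\tilde x)^{\alpha},
\]
with $h_\tau(\tilde x)=\pi$ where $a(\tilde x)=0$. Then
\begin{equation}\label{eq:main}
L_m\le L^*\le L(h_\tau)\le L_m\log_mk(\tau)+\omega(\tau).
\end{equation}
Consequently $L_m\le L^*\le\Phi(L_m)$. For finite $K$,
\[
L^*\le\frac{\log K}{\log m}\,L_m\le L_m+\log\frac Km .
\]
\end{theorem}

\begin{proof}
The first inequality is Lemma~\ref{lem:feasible}(1). Put $c_y=\min\{1,\pi_y/\tau\}$. Then $\sum_yc_y=k(\tau)=m^\alpha$, and $\alpha\ge1$ because $\tau\le\tau_0$. By Lemmas~\ref{lem:feasible}(2) and~\ref{lem:power}, the normalizing constant of $h_\tau$ is at most $1$. Let $q$ be the minimizer. For $v=(x,y)$ and $\tilde x\in N(x)$ we obtain
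\[
h_\tau(\tilde x)_y\ge c_ya_y(\tilde x)^\alpha\ge c_yq_v^\alpha .
\]
Hence $L(h_\tau)\le\alpha L_m-\sum_y\pi_y\log c_y=\alpha L_m+\omega(\tau)$. For finite $K$, the choice $\tau=\min_y\pi_y$ gives $k(\tau)=K$ and $\omega(\tau)=0$. The last inequality follows from $L_m\le\log m$.
\end{proof}

For skewed priors the dependence on $K$ can disappear. Suppose that $\sum_y\pi_y^{1-\theta}<\infty$ for some $\theta\in(0,1)$, as is the case for a power law $\pi_y\propto y^{-s}$ with $s>1$. The inequality $\log u\le u^\theta/\theta$ gives $\omega(\tau)=O(\tau^\theta)$. When $L_2>0$, taking $m=2$ and $\tau=\min\{\tau_0,L_2^{1/\theta}\}$ yields
\[
L_2\le L^*\le O\big(L_2\log(1/L_2)\big),
\]
with a constant that depends only on the prior.

\subsection{Sharpness for every class prior}

We now show that $\Phi$ is the exact answer. Fix $2\le m\le K$ and a prior of finite entropy, so that $\omega$ is finite and $\omega(\tau)\to0$ as $\tau\downarrow0$. For a positive vector $\nu\le\pi$ with total mass $\beta$, write $H(\nu)=\sum_y\nu_y\log(\beta/\nu_y)$. By Gibbs' inequality, this is the minimum of $-\sum_y\nu_y\log u_y$ over probability vectors $u$.

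\begin{lemma}[Extremal weights]\label{lem:extremal}
There is $\ell_{\max}>0$ such that $L_m\le\ell_{\max}$ for every problem with prior $\pi$, and such that the following holds. For each $\ell\in(0,\ell_{\max}]$ there are a positive vector $\nu\le\pi$, an $m$-bounded vector $\bar q$, and $\tau\in(0,\tau_0]$ with
\[
-\sum_y\nu_y\log\bar q_y=\ell,\qquad H(\nu)=\ell\log_mk(\tau)+\omega(\tau).
\]
\end{lemma}

\begin{proof}
For $t\in(0,1]$ put $\nu_y=\min\{\pi_y,t\}$. Its total mass is $\beta=t\,k(t)$. We define $\bar q$ in two ranges of $t$ and write $\ell_t=-\sum_y\nu_y\log\bar q_y$.

If $t\le\tau_0$, let $\bar q_y=1/m$ and $\tau=t$. Then $\ell_t=\beta\log m$ and
\[
H(\nu)=\beta\log\frac\beta t+\sum_y\nu_y\log\frac t{\nu_y}=\ell_t\log_mk(t)+\omega(t).
\]

If $t\ge\tau_0$, let $\bar q_y=\max\{\nu_y,\tau_0\}/\beta$ and $\tau=\tau_0$. Since $m\tau_0=\sum_y\min\{\nu_y,\tau_0\}$, any $m$ coordinates of $\bar q$ sum to at most
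\[
\frac1\beta\Big(m\tau_0+\sum_y(\nu_y-\tau_0)_+\Big)=1 .
\]
Also $H(\nu)-\ell_t=\sum_{y:\nu_y<\tau_0}\nu_y\log(\tau_0/\nu_y)=\omega(\tau_0)$, and $\log_mk(\tau_0)=1$.

The two definitions agree at $t=\tau_0$. By dominated convergence, $\ell_t$ is continuous and tends to $0$ as $t\downarrow0$. It therefore takes every value in $(0,\ell_{\max}]$, where $\ell_{\max}$ is its value at $t=1$. Finally, at $t=1$ we have $\nu=\pi$. In any problem with this prior, $q_{(x,y)}=\bar q_y$ is $m$-feasible and has value $\ell_{\max}$.
\end{proof}

\begin{theorem}[Exact range of the optimal loss]\label{thm:sharp}
As $(P,N)$ ranges over all problems with prior $\pi$, the pair $(L_m,L^*)$ ranges over exactly the set
\[
\{(\ell,L):0\le\ell\le\ell_{\max},\ \ell\le L\le\Phi(\ell)\}.
\]
For the uniform prior on $K$ classes, $\ell_{\max}=\log m$ and $\Phi(\ell)=\ell\log K/\log m$ on $[0,\ell_{\max}]$.
\end{theorem}

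\begin{proof}
Theorem~\ref{thm:main} and Lemma~\ref{lem:extremal} show that every pair lies in this set.

For the converse we may prescribe the conflicts freely. Indeed, let $\mathcal F$ be a family of finite nonempty sets of distinctly labeled vertices that contains all singletons and is closed under nonempty subsets. Take $\mcX=\mathcal F$, let the input of vertex $v$ be $\{v\}$, and give it the neighborhood $\{e\in\mathcal F:v\in e\}$. The conflicts are then exactly the members of $\mathcal F$.

We have $\Phi(0)=0$, and the pair $(0,0)$ is realized by isolated vertices. Let $\ell>0$, and take $\nu,\bar q,\tau$ from Lemma~\ref{lem:extremal}. Give class $y$ one vertex of mass $\nu_y$, and let every finite nonempty set of these vertices be a conflict. Put the remaining mass of each class on an isolated vertex. Then $L_m\le\ell$ and
\[
L^*=H(\nu)=\ell\log_mk(\tau)+\omega(\tau).
\]
Comparison with \eqref{eq:main} forces $L_m=\ell$. The display gives $L^*\ge\Phi(\ell)$, so $L^*=\Phi(\ell)$.

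Deleting all conflicts of size greater than $m$ gives a second problem, with $L^*=L_m=\ell$ by Lemma~\ref{lem:feasible}(3). A mixture of the two problems on disjoint input spaces has prior $\pi$, and both $L_m$ and $L^*$ are linear in the mixing weight. This gives all the values in between.

For the uniform prior, $\tau_0=1/m$. In the proof of Lemma~\ref{lem:extremal} we then have $\bar q_y=1/m$, $\ell_t=\beta\log m$ and $H(\nu)=\beta\log K$ for every $t$.
\end{proof}

\section{Efficiently Computing the Bounds}\label{sec:alg}

In this section $|\mcV|=n<\infty$ and $p_v=w_v/W$, where the $w_v$ are positive integers and $W\le n^{O(1)}$. An \emph{$r$-approximation} is a number in $[L^*/r,L^*]$. For $K>2$ the conflict graph need not be bipartite, so the algorithm of \cite{BCSM21} does not apply directly. We combine two classical devices: the bipartite double cover \cite{NT75}, and threshold cuts for separable convex objectives under order constraints \cite{HQ03}.

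\subsection{Algorithm overview}

Let $q$ be the minimizer at level $2$. Isolated vertices have $q_v=1$, and we remove them. For each remaining vertex create two nodes $v^+$ and $v^-$, both of weight $w_v$. For each edge $\{u,v\}$ create the arcs $u^+\to v^-$ and $v^+\to u^-$. The \emph{height} of $v^+$ is $q_v$, and that of $v^-$ is $1-q_v$. Heights lie in $(0,1)$ and do not decrease along arcs. The algorithm finds all heights by a simultaneous binary search.

A \emph{band} is the set of all nodes whose heights lie in some interval. A subset $U$ of a band $C$ is \emph{closed} if no arc goes from $U$ to $C\setminus U$. Write $U^+$ and $U^-$ for its nodes of each sign. The \emph{gain} of $U$ at a threshold $\lambda$ is $(1-\lambda)w(U^+)-\lambda w(U^-)$.

Let $R$ be the power of two with $4W^2<R\le8W^2$. The thresholds $(2j-1)/(2R)$, $1\le j\le R$, cut $(0,1)$ into $R+1$ \emph{candidate intervals}.

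\begin{algorithm}[h]
\caption{\textsf{PairProb}}\label{alg:pair}
\begin{algorithmic}[1]
\Require Conflict graph without isolated vertices, integer weights $w$
\Ensure The minimizer $q$ at level $2$
\State Place all nodes in one band, with all $R+1$ candidate intervals
\While{some band has more than one candidate interval}
\State In each such band, choose a threshold that halves its candidates
\State Find a closed subset of maximum gain in each such band
\State Give that subset the upper candidates and its complement the lower ones
\State Discard empty bands
\EndWhile
\State \Return $q_v=w(C^+)/w(C)$, where $C$ is the band containing $v^+$
\end{algorithmic}
\end{algorithm}

\subsection{Correctness and complexity}

\begin{theorem}[Computing the bounds]\label{thm:alg}
\leavevmode
\begin{enumerate}
\item For every $K$, Algorithm~\ref{alg:pair} returns the exact minimizer at level $2$ using $O(\log W)$ maximum flow computations. Given the conflict graph, it runs in deterministic time $(n+|\mcE|)^{1+o(1)}$.
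\item For every fixed $r>1$, an $r$-approximation can be computed with $n^{O(K^{1/r})}$ time and conflict tests.
\end{enumerate}
\end{theorem}

Conflict tests take polynomial time for the two standard adversaries. For $\ell_\infty$ they are coordinatewise comparisons. For $\ell_2$ they ask for a smallest enclosing ball, which is a convex quadratic program \cite{KTK80}. The proof of the theorem uses the following lemma, proved in Appendix~\ref{app:alg}.

\begin{lemma}[Heights from closed sets]\label{lem:heights}
If $\lambda\in(0,1)$ is not a height, then the unique closed subset of maximum gain in a band consists of its nodes of height greater than $\lambda$. If $C$ is a nonempty band whose nodes all have height $\theta$, then $\theta=w(C^+)/w(C)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
By Lemma~\ref{lem:heights}, every height is a fraction with denominator at most $2W$. Hence no threshold is a height. Distinct heights differ by at least $1/(4W^2)>1/R$, so each candidate interval contains at most one. The lemma shows inductively that each set maintained by the algorithm is the band of all nodes with heights in its candidate intervals. After $O(\log W)$ rounds each band has a single height, and the output is correct.

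Within a round, delete the arcs between different bands and multiply the gains by $2R$. The round becomes one maximum-weight closure problem. This is a minimum cut problem with $O(n+|\mcE|)$ arcs and polynomially bounded integer capacities \cite{Pic76}. Such a problem is solved exactly in deterministic time $(n+|\mcE|)^{1+o(1)}$ \cite{Brand23}. This proves the first part.

For the second part, take $m=\min\{K,\lceil2K^{1/r}\rceil\}$ and list the conflicts of size at most $m$. If there is no edge, then $L^*=0$. Otherwise $L_m\ge(\log4)/W$, since $q_uq_v\le1/4$ on an edge. The optimality conditions for \eqref{eq:program} give multipliers $z_e\ge0$, supported on tight constraints, with $p_v=q_v\sum_{e\ni v}z_e$. Summing over $v$ gives $\sum_ez_e=1$, so $q_v\ge p_v\ge1/W$. We may therefore add the constraints $q_v\ge1/(2W)$, which make the objective Lipschitz with a polynomially bounded constant. The ellipsoid method \cite{GLS88} then finds a number in $[L_m/(1+\eta),L_m]$ in time polynomial in $n^m$ and $\log(1/\eta)$.

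Take $\eta=\min\{r-1,1/n\}$. Either $m=K$, or $r/\log_mK\ge1+r/\log_2K\ge1+1/n$. In both cases $(1+\eta)\log_mK\le r$, and Theorem~\ref{thm:main} completes the proof.
\end{proof}

\section{Limits on Computing Tighter Bounds}

Theorem~\ref{thm:sharp} shows that our analysis of truncation is exact. We now show that other algorithms cannot do substantially better. Throughout this section $K$ is finite.

\subsection{General neighborhoods}

Let $X_1,\dots,X_K$ be finite nonempty sets of inputs, where the points of $X_y$ carry label $y$. We call these sets \emph{covered} if there is a random tuple $(x_1,\dots,x_K)$, with each $x_y$ uniform on $X_y$, whose neighborhoods always have a common point. We call them \emph{$m$-sparse} if they contain no conflict with more than $m$ members.

\begin{lemma}[Covered and sparse data]\label{lem:transfer}
Let $\nu\le\pi$ be positive and let $\bar q$ be $m$-bounded. Spread mass $\nu_y$ uniformly over $X_y$, and put any remaining mass of class $y$ on an isolated vertex. If the sets are covered, then $L^*\ge H(\nu)$. If they are $m$-sparse, then $L^*\le-\sum_y\nu_y\log\bar q_y$. For $\nu_y=1/K$ and $\bar q_y=1/m$, these two bounds are $\log K$ and $\log m$.
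\end{lemma}

\begin{proof}
In the covered case, let $\tilde x$ be a common point for the random tuple. Every classifier satisfies $L(h)\ge\E[-\sum_y\nu_y\log h(\tilde x)_y]\ge H(\nu)$. In the sparse case $L^*=L_m$ by Lemma~\ref{lem:feasible}(3). The vector equal to $\bar q_y$ on $X_y$ and to $1$ on the added vertices is $m$-feasible.
\end{proof}

For an arbitrary neighborhood function, we consider algorithms that are given $P$ and learn about $N$ by testing whether sets of vertices are conflicts. The tests may be adaptive and may involve sets of any size.

\begin{theorem}[Number of conflict tests]\label{thm:query}
Fix $2\le m<K$, a prior $\pi$, and $\ell\in(0,\ell_{\max}]$ with $\Phi(\ell)>\ell$. Suppose that a randomized algorithm distinguishes $L^*\le\ell$ from $L^*\ge\Phi(\ell)$ with probability $2/3$ on all problems with prior $\pi$ and at most $s+1$ vertices per class. Then it makes at least $s^m/3$ tests in the worst case.
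\end{theorem}

\begin{proof}
Take $\nu$ and $\bar q$ from Lemma~\ref{lem:extremal}, and let $|X_y|=s$ for all $y$. As in the proof of Theorem~\ref{thm:sharp}, we may prescribe the conflicts. In the first problem, the conflicts among these $Ks$ vertices are all sets of at most $m$ distinctly labeled vertices. For the second, partition the vertices uniformly at random into $s$ groups, each with one vertex per class, and add all nonempty subsets of the groups as conflicts. The first problem is $m$-sparse and the second is covered. By Lemma~\ref{lem:transfer}, the algorithm must distinguish them.

A test has different answers in the two problems only if it has more than $m$ members and lies within one group. For a fixed test this has probability at most $s^{-m}$. Fix the algorithm's random choices and consider the at most $T$ tests that it makes on the first problem. With probability at least $1-Ts^{-m}$, its execution on the second problem is identical. Hence $Ts^{-m}\ge1/3$.
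\end{proof}

In particular, fix $K$ and $r\ge1$ with $m'=\lceil K^{1/r}\rceil\ge3$. Theorem~\ref{thm:main} gives an $r$-approximation from $O(n^{m'})$ tests. Theorem~\ref{thm:query}, with the uniform prior, $m=m'-1$ and $\ell=\log m$, shows that $\Omega(n^{m'-1})$ tests are necessary.

\subsection{Norm-bounded adversaries}

An algorithm for an $\ell_2$ or $\ell_\infty$ adversary sees the coordinates of the data and could exploit their geometry. We limit what it can gain by a reduction from 3SAT. The input consists of rational points, their labels and probabilities, and $\epsilon$. We write $\bar n$ for its bit length and $n_0$ for the size of a 3SAT formula.

\begin{theorem}[Hardness for $\ell_2$ and $\ell_\infty$ adversaries]\label{thm:hard}
\leavevmode
\begin{enumerate}
\item For either norm, suppose that an $r$-approximation can be computed in time $\bar n^{O(K^{1/r-\delta})}$ for some constants $r\ge1$ and $0<\delta<1/r$. Then 3SAT has a randomized algorithm with running time $2^{O(n_0^{1-\theta})}$ for some $\theta>0$.
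\item Suppose that an $o(\log K/\log\log K)$-approximation can be computed in polynomial time. Then, for every $\theta>0$, 3SAT has a randomized algorithm with running time $2^{O(n_0^{\theta})}$ if the norm is $\ell_\infty$, and $2^{O(n_0^{1/2+\theta})}$ if the norm is $\ell_2$.
\item For $\ell_\infty$, no constant factor is achievable in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{enumerate}
\end{theorem}

We do not assume the exponential time hypothesis, which recent work reports to be false (see \cite{MIT26}). Each conclusion above would save a fixed power of $n_0$ in the exponent, and we know of no algorithm that does so.

The theorem follows from one reduction, proved in Appendix~\ref{app:red}. Each class examines a small random part of an encoded satisfying assignment, and its points list everything that the class could see there. Secret sharing makes all these possibilities equally likely, so that a satisfiable formula gives covered sets. Conversely, a ball containing points from many classes can be decoded into an assignment that violates few constraints.

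\begin{lemma}[Reduction]\label{lem:reduction}
There are a constant $c>0$ and a positive integer $C$ with the following property. From a formula of size $n_0$ one can compute in polynomial time an integer $g$ with $n_0\le g\le n_0(\log n_0)^{O(1)}$. Let $b$ and $K$ be integers with $1\le b\le g$, $K>Cb$, and
\[
\log K\le cg/b\quad\text{for }\ell_\infty,\qquad\qquad\log K\le cg/b^2\quad\text{for }\ell_2 .
\]
A randomized algorithm running in time $(Kg)^{O(1)}2^{O(g/b)}$ outputs sets $X_1,\dots,X_K$ of rational points and an integer budget $\epsilon$ such that:
\begin{enumerate}
\item if the formula is satisfiable, the sets are covered;
\item otherwise, they are $Cb$-sparse with probability at least $9/10$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Give each class mass $1/K$, spread uniformly over $X_y$. By Lemma~\ref{lem:transfer}, an approximation with factor less than $\log K/\log(Cb)$ decides satisfiability. The choices below meet the conditions of Lemma~\ref{lem:reduction} for all large $g$.

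For the first part, take $b=\lfloor g^{1/3}\rfloor$ and $K=\lfloor(Cb)^r\rfloor+1$. Then $\log\bar n=O(g/b)$ and $K^{1/r-\delta}=O(b^{1-r\delta})$. The total time is $2^{O(g^{1-r\delta/3})}$.

For the second, fix $\theta'\in(0,1)$ with $\theta'<\theta$, and take $K=\lceil\exp(g^{\theta'})\rceil$. Let $b=\lfloor cg/\log K\rfloor$ for $\ell_\infty$, and $b=\lfloor(cg/\log K)^{1/2}\rfloor$ for $\ell_2$. In both cases $\log(Cb)=O(\log\log K)$, so the assumed factor suffices. The total times are $2^{O(g^{\theta'})}$ and $2^{O(g^{(1+\theta')/2})}$, respectively.

For the third, given a constant factor $r$, take $K=g^{\lceil2r\rceil}$ and $b=\lfloor cg/\log K\rfloor$. Then $K>(Cb)^r$, and the reduction runs in polynomial time.
\end{proof}

\section{Related Work}

\noindent\textbf{Optimal robust cross-entropy.}
The conflict graph program and the envelope construction for two classes are from \cite{BCSM21}. Frank and Niles-Weed \cite{FN24} prove existence and minimax theorems for binary surrogate losses under general distributions. The closest work is \cite{GG25}, which gives exact dual formulations for finitely many classes with general distributions and convex losses. It observes that truncation preserves the validity of the lower bound, though not necessarily its sharpness. Theorems~\ref{thm:main} and~\ref{thm:sharp} determine how much is lost for discrete distributions.

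\smallskip
\noindent\textbf{Multi-class $0-1$ loss.}
Fractional packing and optimal transport characterizations appear in \cite{FMS18,GJK23,Dai23}, and for countable supports in \cite{ZZYH26}. Dai et al.\ \cite{Dai23} introduce truncated conflict hypergraphs and compare the resulting bounds numerically with an upper bound from independent sets. Garc\'ia Trillos et al.\ \cite{GJKW24} bound the truncation error in terms of the mass that the untruncated optimal attack places on large conflicts. Our guarantee needs only the truncated value and the prior.

\smallskip
\noindent\textbf{Entropy inequalities and flows.}
The decomposition in Lemma~\ref{lem:power} is the usual one for the sum of the $m$ largest coordinates of a vector. The water-filling in Lemma~\ref{lem:extremal} resembles that in sharp forms of Fano's inequality with a fixed marginal \cite{HV10}. The level structure of the two-class solution goes back to the entropy of bipartite graphs \cite{KM88}. Chen et al.\ \cite{Chen22} already give almost-linear time algorithms for isotonic regression to high accuracy, and Algorithm~\ref{alg:pair} is an assembly of known flow techniques. Its approximation guarantee for $K$ classes comes from Theorem~\ref{thm:main}.

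\smallskip
\noindent\textbf{Hardness of approximation.}
Our reduction uses local views as vertices \cite{FGLSS96} and groups tests at random \cite{BS92,Chal17}. The idea of using zero knowledge to cover all vertices evenly is due to Feige and Kilian \cite{FK98}, and part~3 of Theorem~\ref{thm:hard} is essentially their result in a different language. The secret-sharing gadget is in the style of \cite{DFKNS92}. The Euclidean case needs a further argument, because points in one ball can encode inconsistent views. Its square-root loss is the one familiar from birthday repetition \cite{AIM14}. Gao et al.\ \cite{GSSV25} prove constant-factor hardness for the number of points in a densest Euclidean ball under the small-set expansion hypothesis. We need much larger gaps, and we also need the dense balls to cover the data evenly.

\section{Discussion}

The two-class program of \cite{BCSM21} extends to a hierarchy whose accuracy is now known exactly for every class prior of finite entropy. Its first level uses only the conflict graph and determines the optimal loss within a factor $\log_2K$. In particular, a classifier whose robust loss exceeds $\Phi(L_2)$ is provably suboptimal, and Theorem~\ref{thm:main} supplies a better one.

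Some questions remain. Constant levels give a factor $\delta\log K$ in polynomial time for every $\delta>0$ and large $K$, so a factor $\log\log K$ separates our upper and lower bounds for norm-bounded adversaries. We do not know whether constant-factor approximation is NP-hard for $\ell_2$. Finally, our extremal examples are worst cases, and we have not measured how tight the bounds are on benchmark datasets.

\appendix

\section{Proof of Lemma~\ref{lem:heights}}\label{app:alg}

Every vertex has a neighbor, so $0<q_v<1$ and only edge constraints can be tight. The optimality conditions give numbers $z_e\ge0$, $e\in\mcE$, such that
\[
w_v=q_v\sum_{e\ni v}z_e,\qquad z_{\{u,v\}}>0\ \Longrightarrow\ q_u+q_v=1 .
\]
Give both arcs of an edge $e$ the weight $z_e$, and call an arc \emph{active} if its weight is positive. Every node meets an active arc. The two ends of an active arc have the same height, so a band contains both ends or neither.

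Substitute the formula for $w_v$ into the gain of a subset $U$ of a band. The gain becomes a sum over the active arcs of the band, in which an arc $u^+\to v^-$ at height $\theta$ contributes
\[
z_{\{u,v\}}\Big((1-\lambda)\,\theta\,\one[u^+\in U]-\lambda(1-\theta)\,\one[v^-\in U]\Big).
\]
If $U$ is closed, there are three cases. The expression in parentheses is $\theta-\lambda$ when both ends lie in $U$, negative when only the head does, and zero when neither does. It is thus uniquely maximized by taking both ends if $\theta>\lambda$ and neither if $\theta<\lambda$. The set of nodes of the band with height greater than $\lambda$ is closed and makes this choice on every active arc. It is the unique maximizer because every node meets an active arc.

If all nodes of a band $C$ have height $\theta$, let $Z$ be the total weight of its active arcs. Then $w(C^+)=\theta Z$ and $w(C^-)=(1-\theta)Z$, which gives $\theta=w(C^+)/w(C)$. \qed

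\section{Proof of Lemma~\ref{lem:reduction}}\label{app:red}

\subsection{From formulas to inequations}

We use the quasi-linear PCP theorem \cite{Din07} together with degree reduction \cite{PY91}, in the following form. There are constants $D_0$ and $\gamma_0>0$ and a polynomial-time map from formulas of size $n_0$ to 3CNF formulas with at most $n_0(\log n_0)^{O(1)}$ clauses, in which each variable occurs in between $1$ and $D_0$ clauses. Satisfiable formulas are mapped to satisfiable formulas. For an unsatisfiable input, every assignment violates at least a fraction $\gamma_0$ of the output clauses. By taking disjoint copies, we may assume that there are at least $n_0$ clauses.

Let the variables range over $\F_5$. For each variable, impose the three inequations stating that it is not $2$, $3$ or $4$. For each clause, impose that the sum of its literals is nonzero, where a negated variable is written as one minus the variable. Let $g$ be the number of inequations. It lies between the number of clauses and ten times that number. Inequation $f$ has the form
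\[
\Lambda_f(\xi)+\beta_f\ne0,
\]
where $\Lambda_f$ is a linear form in at most three coordinates of the assignment $\xi$. Each variable occurs in at most $D=D_0+3$ inequations.

A satisfying Boolean assignment solves the system. Conversely, an assignment that violates $j$ inequations has at most $j$ non-Boolean values. Replacing those by $0$ gives a Boolean assignment that violates at most $(D_0+1)j$ clauses. In the unsatisfiable case, every $\xi$ therefore violates at least $\gamma_1g$ inequations, where $\gamma_1=\gamma_0/(10(D_0+1))$.

Add fewer than $b$ copies of the inequation $1\ne0$, and divide the system into $B=\lceil g/b\rceil$ \emph{blocks} of $b$ inequations each.

\subsection{Tests with uniform views}

Put $J=D+1$. We introduce new unknowns in $\F_5$, called \emph{cells}. They are the coordinates of $J$ vectors of \emph{shares} $\xi^{(1)},\dots,\xi^{(J)}$, together with private cells $\chi_f,\psi_{f,0},\dots,\psi_{f,J}$ for each inequation $f$. Inequation $f$ has $J+1$ \emph{tests}:
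\begin{align*}
(f,0):&\quad\psi_{f,J}\ne\psi_{f,0},\\
(f,j):&\quad\chi_f\ne0\ \text{ and }\ \psi_{f,j}=\psi_{f,j-1}+\chi_f\big(\Lambda_f(\xi^{(j)})+\beta_f\one[j=1]\big),\qquad1\le j\le J .
\end{align*}
Each test reads at most $6$ cells, and each cell is read by at most $J$ tests. A block has $Q=(J+1)b$ tests, and there are $T=BQ\le2(J+1)g$ tests in total.

If all tests of $f$ pass, then summing the equations shows that $\xi=\sum_j\xi^{(j)}$ satisfies $f$. With $\gamma=\gamma_1/(2(J+1))$, we conclude that
\begin{equation}\label{eq:gap}
\text{in the unsatisfiable case, every assignment to the cells fails at least $\gamma T$ tests.}
\end{equation}

For each class $y$, form a set $S_y$ by choosing one uniformly random test from each block, with all choices independent. A \emph{view} of class $y$ is an assignment to the cells read by $S_y$ that passes every test in $S_y$. The views can be listed by examining at most $5^{6B}$ assignments. The set $S_y$ has at most one test from each inequation. Hence the shares that it reads may take arbitrary values, and for any such values each of its tests has exactly $20$ passing assignments to the private cells that it reads. In particular, views exist.

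Suppose that $\xi$ solves the system. Draw the shares uniformly subject to $\sum_j\xi^{(j)}=\xi$. Independently, draw each $\chi_f$ uniformly from $\F_5\setminus\{0\}$ and each $\psi_{f,0}$ uniformly from $\F_5$. Define the other $\psi_{f,j}$ by the equations above. The resulting random assignment $\sigma^*$ passes every test.

We claim that \emph{the restriction of $\sigma^*$ to the cells read by $S_y$ is a uniformly random view of class $y$.} The set $S_y$ reads at most $D<J$ shares of each variable, so the shares that it reads are independent and uniform. Now condition on all the shares. Private cells of different inequations are then independent. For a test $(f,j)$ with $j\ge1$, the pair $(\chi_f,\psi_{f,j-1})$ is uniform over its $20$ possibilities, and it determines $\psi_{f,j}$. For a test $(f,0)$, the difference $\psi_{f,J}-\psi_{f,0}=\chi_f(\Lambda_f(\xi)+\beta_f)$ is a uniform nonzero element independent of $\psi_{f,0}$. So the pair read by that test is uniform over the $20$ unequal pairs. This proves the claim.

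For each norm we now map the views of class $y$ injectively to a set $X_y$. To prove that the sets are covered, it suffices to show that the $K$ restrictions of any assignment passing all tests are mapped into one ball of radius $\epsilon$. We use the constants
\[
\kappa=6J,\qquad\eta=\frac{\gamma}{25\kappa},\qquad C=\Big\lceil\frac{J+1}{\eta}\Big\rceil,\qquad c=\frac{\eta^2}{9(J+1)} .
\]
Put $M=Cb$, so that $M\ge Q/\eta\ge8Q/\gamma$. To prove sparsity, it suffices to exclude conflicts with exactly $M$ members.

\subsection{The $\ell_\infty$ adversary}

Use one coordinate $(i,a)$ for each cell $i$ and each value $a\in\F_5$. Map a view $\sigma$ to the point whose $(i,a)$ coordinate is $0$ if $\sigma$ does not assign $i$, is $2$ if $\sigma(i)=a$, and is $-2$ otherwise. Let $\epsilon=1$. All restrictions of an assignment $\sigma^*$ lie within distance $1$ of the point with coordinates $1$ where $\sigma^*(i)=a$ and $-1$ elsewhere. Thus the sets are covered in the satisfiable case.

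Consider the unsatisfiable case. Two views that disagree on a cell are at distance $4$. The views in a conflict therefore extend to one assignment, which passes all their tests. By \eqref{eq:gap}, a conflict of size $M$ yields $M$ classes whose sets $S_y$ all avoid some set $Z$ of at least $\gamma T$ tests. For fixed classes and fixed $Z$, this has probability
\[
\prod_{\text{blocks }\mathcal B}\Big(1-\frac{|Z\cap\mathcal B|}{Q}\Big)^M\le e^{-M|Z|/Q}\le e^{-\gamma BM}.
\]
We have $\log K\le cB\le\gamma B/2$. A union bound gives total probability at most
\[
2^TK^Me^{-\gamma BM}\le e^{T-\gamma BM/2}\le e^{-3T}<\tfrac1{10}.
\]

\subsection{The $\ell_2$ adversary}

\noindent\textbf{The points.}
Let $A$ be the matrix with $A_{iu}=1$ if test $u$ reads cell $i$, and $A_{iu}=0$ otherwise. Its row sums are at most $J$ and its column sums are at most $6$, so its operator norm satisfies $\|A\|^2\le\kappa$. Put
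\[
\rho_y=A\one_{S_y},\qquad\bar\rho=A\one/Q,\qquad\epsilon=\lceil\sqrt{\kappa B}\,\rceil .
\]
Since $\|\one_{S_y}-\one/Q\|^2=B(1-1/Q)$, we have $\|\rho_y-\bar\rho\|^2\le\epsilon^2\le4\kappa B$.

We use the coordinates $(i,a)$, with unit vectors $e_{i,a}$, and four further coordinates for each class. The number $Q^2(\epsilon^2-\|\rho_y-\bar\rho\|^2)$ is a nonnegative integer of size $g^{O(1)}$. It is a sum of four squares, which can be found by exhaustive search. This gives a rational vector $o_y$, supported on the four coordinates of class $y$, with
\begin{equation}\label{eq:pad}
\|\rho_y-\bar\rho\|^2+\|o_y\|^2=\epsilon^2 .
\end{equation}
Map a view $\sigma$ of class $y$ to
\[
o_y+\sum_i\rho_y(i)\,e_{i,\sigma(i)},
\]
where the sum is over the cells read by $S_y$. These are exactly the cells with $\rho_y(i)>0$. By \eqref{eq:pad}, all restrictions of an assignment $\sigma^*$ lie at distance exactly $\epsilon$ from $\sum_i\bar\rho(i)e_{i,\sigma^*(i)}$. Thus the sets are covered in the satisfiable case.

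\smallskip
\noindent\textbf{Any $M$ classes sample the tests evenly.}
For $y\ne y'$, the size $|S_y\cap S_{y'}|$ is binomial with mean $B/Q$. By the Chernoff bound, it exceeds $(1+\eta)B/Q$ with probability at most $\exp(-\eta^2B/(3Q))$. This is at most $K^{-3}$, because $\log K\le cg/b^2\le\eta^2B/(9Q)$. Since $K>C\ge5$, with probability at least $9/10$ no pair exceeds that size. We assume this event from now on.

Let $I$ be a set of $M$ classes, and let $\phi=\frac1M\sum_{y\in I}\one_{S_y}$. The identity
\[
\langle\one_{S_y}-\one/Q,\ \one_{S_{y'}}-\one/Q\rangle=|S_y\cap S_{y'}|-B/Q
\]
gives
\begin{equation}\label{eq:mix}
\|\phi-\one/Q\|^2\le\frac BM+\frac{\eta B}Q\le\frac{2\eta B}Q .
\end{equation}

\smallskip
\noindent\textbf{Views in one ball rarely disagree.}
Suppose that the formula is unsatisfiable and that views $\sigma_y$, $y\in I$, are mapped to points $x_y$ in one ball of radius $\epsilon$. Let $\bar x$ be their centroid, let $\bar o=\frac1M\sum_{y\in I}o_y$, and put
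\[
G=A\phi=\frac1M\sum_{y\in I}\rho_y,\qquad\Delta=\sum_i\Big(G_i^2-\sum_a\bar x_{i,a}^2\Big).
\]
Note that $G_i=\sum_a\bar x_{i,a}$. The centroid minimizes the mean squared distance to the points, so
\begin{align*}
\epsilon^2\ge\frac1M\sum_{y\in I}\|x_y\|^2-\|\bar x\|^2
&=\frac1M\sum_{y\in I}\big(\|\rho_y\|^2+\|o_y\|^2\big)-\|G\|^2+\Delta-\|\bar o\|^2\\
&=\epsilon^2-\|G-\bar\rho\|^2+\Delta-\|\bar o\|^2 .
\end{align*}
The last step uses \eqref{eq:pad} and the identity
\[
\frac1M\sum_{y\in I}\|\rho_y\|^2-\|G\|^2=\frac1M\sum_{y\in I}\|\rho_y-\bar\rho\|^2-\|G-\bar\rho\|^2 .
\]
The vectors $o_y$ are orthogonal, so $\|\bar o\|^2\le\epsilon^2/M\le4\kappa\eta B/Q$. By \eqref{eq:mix}, $\|G-\bar\rho\|^2\le2\kappa\eta B/Q$. Therefore
\begin{equation}\label{eq:upper}
\Delta\le6\kappa\eta B/Q .
\end{equation}

\smallskip
\noindent\textbf{Decoding.}
For each cell $i$, let $\hat\sigma(i)$ be a value $a$ that maximizes $\bar x_{i,a}$. Every other value has $\bar x_{i,a}\le G_i/2$. Hence
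\[
\Delta=\sum_{i,a}\bar x_{i,a}(G_i-\bar x_{i,a})
\ge\frac12\sum_iG_i\sum_{a\ne\hat\sigma(i)}\bar x_{i,a}
=\frac1{2M}\sum_{y\in I}\ \sum_{u\in S_y}\ \sum_{\substack{i:\,A_{iu}=1\\ \sigma_y(i)\ne\hat\sigma(i)}}G_i .
\]
Let $Z$ be the set of tests that $\hat\sigma$ fails. If $u\in Z\cap S_y$, then $\sigma_y$ passes $u$, so the innermost sum has at least one term. Each such term satisfies $G_i\ge\phi_u$. Test $u$ lies in exactly $M\phi_u$ of the sets $S_y$ with $y\in I$. It follows that
\begin{equation}\label{eq:lower}
\Delta\ge\frac12\sum_{u\in Z}\phi_u^2 .
\end{equation}
By \eqref{eq:gap}, $|Z|\ge\gamma BQ$. The triangle inequality and \eqref{eq:mix}--\eqref{eq:lower} now give
\[
\sqrt{\frac{\gamma B}Q}\le\frac{\sqrt{|Z|}}Q\le\Big(\sum_{u\in Z}\phi_u^2\Big)^{1/2}+\|\phi-\one/Q\|
\le\big(\sqrt{12\kappa\eta}+\sqrt{2\eta}\big)\sqrt{\frac BQ}
<5\sqrt{\frac{\kappa\eta B}Q}=\sqrt{\frac{\gamma B}Q},
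\]
which is a contradiction. Hence there is no conflict of size $M$.

For both norms, the dimension is $O(g+K)$, each class has at most $5^{6B}$ points with $B\le2g/b$, and each coordinate has $O(\log g)$ bits. The construction therefore takes time $(Kg)^{O(1)}2^{O(g/b)}$. \qed

\end{document}
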